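# Posterior Preference Optimization: Sharp Rates for Exploration in KL-Regularized RLHF

Claude

*Autonomous unpublished manuscript*

## Abstract

Online reinforcement learning from human feedback (RLHF) has two statistical costs. The cost of finding good responses is measured by the coverability $C_{\mathsf{cov}}$ of the policy class $\Pi$. The cost of learning from nearly certain comparisons grows with the reward range $R$. The guarantee for Exploratory Preference Optimization (XPO; Xie et al., 2024) multiplies them: it requires $\widetilde O((V_{\max}+R)^2e^{4R}C_{\mathsf{cov}}\log|\Pi|/\varepsilon^2)$ comparisons, where $V_{\max}$ bounds scaled log density ratios.

We determine how the two costs combine, assuming only policy realizability. When the dynamics are known, as in language modeling, they add: $O((R^2C_{\mathsf{cov}}+e^R)\log|\Pi|/\varepsilon^2)$ comparisons suffice, and this is optimal up to an absolute constant. When the dynamics are deterministic but unknown, they multiply: $O(e^RC_{\mathsf{cov}}\log|\Pi|/\varepsilon^2)$ comparisons suffice, and no algorithm saves more than a factor $O(R^2)$. We also obtain a $1/\varepsilon$ rate under per-prompt coverability, and a guarantee under state-action coverability.

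## 1 Introduction

Preference labels are expensive, so an RLHF algorithm should choose carefully which responses to have compared. Xie et al. (2024) showed that deliberate exploration replaces the coverage of the reference policy, which can be exponentially poor, by the coverability of the policy class. Their theorem applies to every MDP with a random prompt and deterministic, possibly unknown, transitions.

In that theorem, coverability is multiplied by $e^{4R}$. This factor comes from saturation of the Bradley–Terry model: comparing two responses with very different rewards reveals little. Later work removes or reduces such factors for the *unregularized* objective, where it suffices to compare near-best responses (M. Chen et al., 2025; Zhang et al., 2026). The KL-regularized objective is different. Its optimal policy may mix responses whose rewards are far apart, and the learner must then measure the gap between them.

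Does this measurement have to be repeated for every response that the learner explores?

### 1.1 Contributions

We show that the answer depends on whether the dynamics are known. The table lists the number of comparisons needed for an $\varepsilon$-optimal policy, divided by $\log|\Pi|/\varepsilon^2$, in the worst case over the regularization parameter $\beta$.

| | Upper bound | Lower bound |
|---|---|---|
| XPO, either setting | $\widetilde O((V_{\max}+R)^2e^{4R}C_{\mathsf{cov}})$ | |
| Known dynamics (Theorems 3.1, 3.3) | $O(R^2C_{\mathsf{cov}}+e^R)$ | $\Omega(R^2C_{\mathsf{cov}}+e^R)$ |
| Unknown dynamics (Theorems 3.2, 3.4) | $O(e^RC_{\mathsf{cov}})$ | $\Omega(e^RC_{\mathsf{cov}}/R^2)$ |

Neither new upper bound needs a density ratio assumption or hides logarithms. For known dynamics, our bounds also match in $\beta$ throughout the range $\beta\le R/(4\log T)$, where $T$ is the number of comparisons. The results are statistical: unlike XPO, our algorithm maintains a distribution over $\Pi$ and is not designed to be practical.

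**Technical highlights.** The algorithm is an optimistic posterior in the style of Zhang (2022), combined with an XPO-type bonus. There are two main new ingredients.

1. A *disagreement lemma* bounds the KL divergence between posterior samples by their disagreement on the single most contested comparison. Its proof connects all responses by a tree in which only a few edges are saturated.
2. A lower bound hides high-reward responses behind combination locks. A learner with two rollouts per prompt rarely finds two of them together, so it must rely on saturated comparisons.

### 1.2 Paper Organization

Section 2 gives the setting. Section 3 presents the algorithm, its guarantees, a proof sketch and the lower bounds. Section 4 lists open questions. Related work and full proofs are in the appendix.

**Notation.** We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$, and $\sigma(u)=1/(1+e^{-u})$. Throughout,
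$$N=|\Pi|,\qquad n=\frac{T}{\log N},\qquad n_\delta=\frac{T}{\log(2N/\delta)},\qquad \psi(z)=\min\{\sqrt z,\ z/\beta\}.$$

## 2 Background

### 2.1 Reinforcement Learning from Human Feedback

**Markov decision processes.** A deterministic contextual MDP (DCMDP) has horizon $H$, finite state layers $\mathcal S_1,\dots,\mathcal S_H$, finite action sets $\mathcal A(s)$, a random prompt $x=s_1\sim\rho$, and deterministic transitions. Let $\mathcal T(x)$ be the set of trajectories, or *responses*, that can be generated from $x$. Every response has reward $r(\tau)=\sum_h r(s_h,a_h)\in[0,R]$, where $R\ge1$ is known. In the token-level MDP of a language model, the state is the text so far, so the dynamics are known.

A policy may depend on the history. The product $\pi(\tau)$ of its action probabilities is a distribution on each $\mathcal T(x)$. The reference policy $\pi_{\mathrm{ref}}$ is Markov and has full support on each $\mathcal A(s)$. Actions outside its support would have infinite KL cost, so nothing is lost by discarding them.

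**Objective.** For $\beta>0$, define the implicit reward and the regularized value by
$$r_\pi(\tau)=\beta\log\frac{\pi(\tau)}{\pi_{\mathrm{ref}}(\tau)},\qquad J_\beta(\pi)=\mathbb E_\pi[r(\tau)-r_\pi(\tau)].$$
By the Gibbs variational principle, the maximizer $\pi^\star$ is proportional to $\pi_{\mathrm{ref}}e^{r/\beta}$ on each $\mathcal T(x)$. Thus $r_{\pi^\star}=r-V^\star(x)$ with $V^\star(x)\in[0,R]$, which is the implicit $Q^\star$-approximation identity of Xie et al. (2024). It gives $|r_{\pi^\star}|\le R$ and
$$\mathrm{Gap}(\pi):=J_\beta(\pi^\star)-J_\beta(\pi)=\mathbb E_\pi[r_\pi-r_{\pi^\star}]=\beta\,\mathbb E_x\,\mathrm{KL}(\pi\,\|\,\pi^\star).\tag{1}$$

### 2.2 Online Feedback and Exploration

In each of $T$ rounds, the learner receives $x_t\sim\rho$ and generates two responses $\tau_t,\tilde\tau_t$, one after the other. It then observes a label that prefers $\tau_t$ with probability $\sigma(r(\tau_t)-r(\tilde\tau_t))$. At the end it outputs a policy $\widehat\pi$. The learner is given a finite class $\Pi$ of Markov policies.

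**Assumption 2.1 (Policy realizability).** $\pi^\star\in\Pi$.

**Definition 2.1 (Coverability).** Let $C(x)=\sum_{\tau\in\mathcal T(x)}\max_{\pi\in\Pi}\pi(\tau)$, and let $d^\pi$ denote occupancy measures. Define
$$C_{\mathsf{cov}}=\mathbb E_xC(x),\qquad C_\infty=\max_xC(x),\qquad C_{\mathsf{st}}=\max_h\sum_{s\in\mathcal S_h,\,a}\max_{\pi\in\Pi}d^\pi(s,a).$$

The first quantity equals the coefficient $\inf_\mu\sup_{\pi,\tau}d^\pi(\tau)/\mu(\tau)$ of Xie et al. (2024), because the best $\mu$ is proportional to $\max_\pi d^\pi$ (Xie et al., 2023). We have $1\le C_{\mathsf{st}}\le C_{\mathsf{cov}}\le C_\infty$.

Theorem 3.1 of Xie et al. (2024) assumes in addition that $|r_\pi|\le V_{\max}$ for all $\pi\in\Pi$. It states that, with probability at least $1-\delta$, XPO achieves
$$\mathrm{Gap}(\widehat\pi)\lesssim(V_{\max}+R)e^{2R}\sqrt{\frac{C_{\mathsf{cov}}\log(NT/\delta)\log^2T}{T}}.\tag{2}$$

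### 2.3 The Necessity of Saturated Comparisons

Some exponential dependence on $R$ is unavoidable for $J_\beta$, however small $\beta$ is.

**Proposition 2.1.** Let $R\ge4$, $N\ge2^{24}$, $n\ge e^R$ and $\beta>0$. For every algorithm, there is a realizable instance with $H=1$ and two actions on which $\mathbb E\,\mathrm{Gap}(\widehat\pi)\gtrsim\psi(e^R/n)$.

In this example, the better action is so unlikely under $\pi_{\mathrm{ref}}$ that its KL cost almost cancels its advantage. Since $C_{\mathsf{cov}}\le2$, the example says nothing about how $e^R$ interacts with coverability.

## 3 Posterior Preference Optimization

### 3.1 The Algorithm

We first describe a device that replaces the density ratio assumption. Fix a threshold $B\ge R$, and extend $r_\pi$ to prefixes of trajectories as a partial sum.

- A policy $\pi$ *passes* at a history $(s_1,a_1,\dots,s_h)$ if $|r_\pi(s_1,a_1,\dots,s_h,a)|\le B$ for every $a\in\mathcal A(s_h)$.
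- The *guarded policy* $\pi^\circ$ follows $\pi$ until it first fails to pass, and follows $\pi_{\mathrm{ref}}$ from that step on.
- Write $u_\pi(\tau,\tilde\tau)=r_\pi(\tau)-r_\pi(\tilde\tau)$. A pair $(\tau,\tilde\tau)$ *refutes* $\pi$ if $\pi$ fails somewhere along either response, or if $|u_\pi(\tau,\tilde\tau)|>R$.

None of these tests requires knowledge of the dynamics. Let
$$D_{\mathsf H}^2(u,v)=1-\sqrt{\sigma(u)\sigma(v)}-\sqrt{\sigma(-u)\sigma(-v)}$$
be the squared Hellinger distance between labels with log-odds $u$ and $v$.

> **Algorithm 1.** Input: $\eta>0$, $B\ge R$ and a query rule. Let $\nu_1$ be uniform on $\Pi$.
>
> For $t=1,\dots,T$:
> 1. Receive $x_t$. Use the query rule to obtain $(\tau_t,\tilde\tau_t)$ and a bonus $b_t:\Pi\to\mathbb R$.
> 2. Observe the label, and order the pair as $(\tau_+,\tau_-)$.
> 3. Set $\nu_{t+1}(\pi)=0$ if the pair refutes $\pi$. Otherwise set
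> $$\nu_{t+1}(\pi)\propto\nu_t(\pi)\,e^{-\eta b_t(\pi)}\sqrt{\sigma(u_\pi(\tau_+,\tau_-))}.$$
>
> Return the mixture $\widehat\pi$ that draws $t$ uniformly, draws $\pi\sim\nu_t$, and runs $\pi^\circ$.

This is exponential weights applied to half the DPO loss (Rafailov et al., 2023) plus a bonus. Let $\bar\pi_t$ be the mixture that draws $\pi\sim\nu_t$ and runs it. We use three query rules.

- **Disagreement rule** (known dynamics). Before the first round, delete every policy for which $\max r_\pi-\min r_\pi>R$ on some $\mathcal T(x)$. In round $t$, query a pair in $\mathcal T(x_t)$ maximizing $\mathbb E_{\pi,\pi'\sim\nu_t}D_{\mathsf H}^2(u_\pi,u_{\pi'})$. Set $b_t(\pi)=\mathbb E_{\tau\sim\bar\pi_t\mid x_t}\,r_\pi(\tau)$.
- **Independent rule.** Draw $\tau_t$ and $\tilde\tau_t$ independently from $\bar\pi_t$. Set $b_t(\pi)=r_{\pi^\circ}(\tilde\tau_t)$.
- **Split rule.** Draw $k$ uniformly from $[H]$. Generate $\tau_t$ by following $\bar\pi_t$ for $k$ steps and then $\pi_{\mathrm{ref}}$. Generate $\tilde\tau_t$ by replaying the first $k-1$ actions and then following $\pi_{\mathrm{ref}}$. Set $b_t(\pi)=H\,\mathbb I\{k=1\}\,r_\pi(\tilde\tau_t)$.

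### 3.2 Theoretical Guarantees

**Theorem 3.1 (Known dynamics).** Suppose Assumption 2.1 holds. Let $\varepsilon$ be either of
$$\varepsilon_{\mathsf{cov}}=R\sqrt{\frac{C_{\mathsf{cov}}}{n_\delta}}+\psi\Big(\frac{e^R}{n_\delta}\Big),\qquad \varepsilon_\infty=\psi\Big(\frac{C_\infty+e^R}{n_\delta}\Big)+\frac{RC_\infty}{n_\delta}.$$
Run Algorithm 1 with the disagreement rule, $B=R$ and $\eta=c/(n_\delta\varepsilon)$, for a suitable absolute constant $c>0$. With probability at least $1-\delta$, we have $\mathrm{Gap}(\widehat\pi)\lesssim\varepsilon$.

**Theorem 3.2 (Unknown dynamics).** Suppose Assumption 2.1 holds in an arbitrary DCMDP, and choose $\eta$ as in (9). Each of the following holds with probability at least $1-\delta$.

(a) The independent rule with $B=R$ achieves
$$\mathrm{Gap}(\widehat\pi)\le16\sqrt{\frac{e^RC_{\mathsf{cov}}\log(2N/\delta)}{T}}.$$

(b) If $|r_\pi|\le V_{\max}$ for all $\pi\in\Pi$, the split rule with $B=\max\{R,V_{\max}\}$ achieves
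$$\mathrm{Gap}(\widehat\pi)\le16\,(e^{R/2}+V_{\max})\,H\sqrt{\frac{C_{\mathsf{st}}\log(2N/\delta)}{T}}.$$

Up to constants, all these bounds also hold in expectation with $\delta=1/2$; see Remark C.1.

**Statistical efficiency.** Theorem 3.2(a) improves (2) in the same setting and under fewer assumptions. Theorem 3.1 improves it further for language models, where no exponential factor multiplies coverability.

**Fast rates.** The bound $\varepsilon_\infty$ gives the rate
$$\Big(\frac{C_\infty+e^R}{\beta}+RC_\infty\Big)\frac{\log(2N/\delta)}{T}.$$
It needs no eluder dimension and no coverage by $\pi_{\mathrm{ref}}$. Theorem 3.3 shows that $C_\infty$ cannot be replaced here by $C_{\mathsf{cov}}$.

**State-action coverability.** Xie et al. (2024) expected DPO-based methods to require trajectory-level coverability. Theorem 3.2(b) shows that the DPO loss can work with $C_{\mathsf{st}}$ if the two responses may share a prefix.

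### 3.3 Proof Sketch for Theorem 3.1

A potential argument reduces the theorem to a statement about a single prompt. If posterior samples are far apart as policies, then some comparison must be informative.

**Lemma 3.1 (Disagreement lemma).** Fix a prompt $x$. Let $\pi,\pi'$ be i.i.d. random members of $\Pi$ with $\max r_\pi-\min r_\pi\le R$ on $\mathcal T(x)$. Define
$$\mathcal K=\beta\,\mathbb E\,\mathrm{KL}(\pi'\,\|\,\pi),\qquad \iota=\max_{\tau,\tilde\tau\in\mathcal T(x)}\mathbb E\,D_{\mathsf H}^2\big(u_\pi(\tau,\tilde\tau),u_{\pi'}(\tau,\tilde\tau)\big).$$
Then
$$\mathcal K\lesssim R\sqrt{C(x)\iota}+\psi(e^R\iota)\qquad\text{and}\qquad \mathcal K\lesssim\psi\big((C(x)+e^R)\iota\big)+RC(x)\iota.$$

To prove it, we group responses into unit-width levels according to their posterior mean reward. We attach each response to an anchor in its level and join the anchors in a path. Then $\mathcal K$ is a sum of covariances, one for each edge of this tree.

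Edges within a level are unsaturated, and their total contribution is controlled by $C(x)$. Edges on the path may be saturated, but their mean reward gaps sum to at most $R$. Their contribution does not involve $C(x)$.

### 3.4 Lower Bounds

In both theorems below, assume
$$R\ge4,\qquad C\ge2,\qquad N\ge2^{24},\qquad (C+e^R)\log N\le T\le N^{1/4}.$$
The last condition asks only that $\log|\Pi|\ge4\log T$. All hard instances are realizable and have $V_{\max}\le R$, so they also satisfy the assumptions behind (2).

**Theorem 3.3 (Known dynamics).** Let $\beta\le R/(4\log T)$. For every algorithm, there are instances with $H=1$ such that:

(a) $C_{\mathsf{cov}}\le C$ and $\ \mathbb E\,\mathrm{Gap}(\widehat\pi)\gtrsim R\sqrt{C/n}+\psi(e^R/n)$;

(b) $C_\infty\le C$ and $\ \mathbb E\,\mathrm{Gap}(\widehat\pi)\gtrsim\psi((C+e^R)/n)/\log C+RC/n$.

Thus $\varepsilon_{\mathsf{cov}}$ is the minimax rate up to an absolute constant, and $\varepsilon_\infty$ is optimal up to a factor $\log C_\infty$.

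**Theorem 3.4 (Unknown dynamics).** Let $n\ge Ce^{3R}$ and $\beta\le c/\sqrt{T\log N}$, for a small absolute constant $c>0$. For every algorithm that is not given the transitions, there is a DCMDP with $H\le3R$ and $C_{\mathsf{cov}}\le C_\infty\le C$ on which
$$\mathbb E\,\mathrm{Gap}(\widehat\pi)\gtrsim\frac1R\sqrt{\frac{e^RC\log N}{T}}.$$

For example, take $C=e^R$. Up to powers of $\log C$, the sample complexity is then linear in $C$ with known dynamics and quadratic in $C$ with unknown dynamics.

## 4 Discussion

The bound (2) treats the token-level MDP and general DCMDPs alike, but their minimax rates differ. With known dynamics, the learner can always compare a response with one of similar estimated reward. With unknown dynamics, finding that second response is itself an exploration problem.

Three questions remain open. The first is the factor $R$ between Theorems 3.2(a) and 3.4. The second is the exact rate outside the parameter ranges of our lower bounds, in particular for larger $\beta$. The third is whether a tractable query rule can match the disagreement rule, which searches over all pairs of responses.

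## A Related Work

**Saturation.** M. Chen et al. (2025) obtain polynomial dependence on $R$ (a factor $R^8$ for linear rewards) by gradually improving the policy that generates the second response. Their insight that comparisons should be between responses of similar reward also underlies Lemma 3.1. Their guarantee concerns unregularized reward and has a bias proportional to $\beta$. Zhang et al. (2026) and Ben Yahmed et al. (2026) remove the exponential factor from the leading term of dueling-bandit regret, using localized eluder dimensions. Proposition 2.1 shows that this is impossible for $J_\beta$.

**Fast rates.** Rates of order $1/T$ for KL-regularized objectives are known in several settings:

- under coverage by the reference policy (Zhao et al., 2024);
- under bounded eluder dimension (Zhao et al., 2025);
- for multi-armed bandits (Ji et al., 2026);
- for linear softmax policies (Foster et al., 2025; see also Kim et al., 2026);
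- for general classes, with a factor exponential in $1/\beta$ (Wang et al., 2026).

Coverability and eluder dimension are incomparable, so our bounds do not subsume dimension-based ones.

**State-action coverability.** F. Chen et al. (2025) treat preference feedback under state-action coverability. They allow stochastic transitions, but assume a reward class and Bellman completeness, and their sample complexity has a factor $H^3$. Their completeness-free result for deterministic MDPs uses numerical feedback and has a factor $H^4$. The split rule adapts their layer-wise exploration and has a factor $H^2$. Its analysis uses advantage functions as per-step rewards, as in Jia et al. (2025).

**Techniques.** Lemma C.1 is the standard potential argument for optimistic posteriors (Zhang, 2022; Agarwal and Zhang, 2022), an approach that Li et al. (2024) applied to dueling bandits. The Cauchy–Schwarz step in Theorem 3.2 follows Russo and Van Roy (2016). Querying where posterior samples disagree goes back to Seung et al. (1992). Combination locks are a classical source of lower bounds in reinforcement learning. Theorem 3.3(a) avoids a logarithmic loss in the number of actions, as Chase et al. (2025) do for adversarial bandits with expert advice.

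## B Technical Tools

**Lemma B.1.** The metric $D_{\mathsf H}(u,v)$ increases as $v$ moves away from $u$, and
$$D_{\mathsf H}(u,v)\ge\frac18\Big|\int_u^ve^{-|z|/2}\,dz\Big|.$$
In particular:

(a) $|u-v|\le8e^{R/2}D_{\mathsf H}(u,v)$ for $u,v\in[-R,R]$;

(b) $\min\{|u-v|,1\}\le8e^{(|v|+1)/2}D_{\mathsf H}(u,v)$ for all $u,v$.

**Proof.** Let $\theta(u)=\arctan e^{u/2}$. Then $D_{\mathsf H}^2(u,v)=1-\cos(\theta(u)-\theta(v))$, which gives monotonicity. Now use $1-\cos\alpha\ge\alpha^2/4$ for $|\alpha|\le2$, and $\theta'(z)=1/(4\cosh(z/2))\ge e^{-|z|/2}/4$. ∎

**Lemma B.2.** Let $U,U'\in[-R,R]$ be i.i.d. with $\mathbb E D_{\mathsf H}^2(U,U')\le\iota\le1/(400R)$. Let $k=|\mathbb EU|$, and let $\mu$ be a median of $U$. Then
$$\mathbb E\min\{|U-\mu|,1\}^2\lesssim e^{2k}\iota,\qquad \operatorname{Var}U\lesssim\min\{e^R,\ R^2e^{2k}\}\,\iota.$$

**Proof.** Given $U$, the median lies between $U$ and $U'$ with probability at least $1/2$. By monotonicity, $\mathbb ED_{\mathsf H}^2(U,\mu)\le2\iota$.

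We claim that $|\mu|\le2k+2$. By symmetry, assume $\mu>1$. If $U\le0$, then $D_{\mathsf H}^2(U,\mu)\ge1/(64e)\ge1/200$. Hence $\mathbb P(U\le0)\le400\iota\le1/R$, so the negative part of $U$ has mean at most $1$. It follows that $\mu/2\le\mathbb E\max\{U,0\}\le k+1$.

Lemma B.1(b) now gives the first bound. Since $|U-\mu|\le2R\min\{|U-\mu|,1\}$, it also gives $\operatorname{Var}U\lesssim R^2e^{2k}\iota$. Finally, $\operatorname{Var}U=\frac12\mathbb E(U-U')^2\le32e^R\iota$ by Lemma B.1(a). ∎

**Lemma B.3.**

(a) The $\chi^2$ divergence of $\mathrm{Ber}(\sigma(u+a))$ from $\mathrm{Ber}(\sigma(u))$ is at most $a^2e^{2|a|-|u|}$. For $u=0$, it is at most $\min\{a^2,1\}$.

(b) Any distributions $\pi,p,q$ satisfy $\mathrm{KL}(\pi\|p)+\mathrm{KL}(\pi\|q)\ge-2\log\sum\sqrt{pq}$.

**Proof.** The divergence in (a) equals $(\sigma(u+a)-\sigma(u))^2/\sigma'(u)$. Use $\sigma'(v)\le e^{|v-u|}\sigma'(u)$ and $\sigma'(u)\le e^{-|u|}$. For $u=0$, the divergence is $\tanh^2(a/2)$. Part (b) is Jensen's inequality applied to $-2\,\mathbb E_\pi\log(\sqrt{pq}/\pi)$. ∎

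## C Proofs of the Upper Bounds

### C.1 Guarded Policies and the Potential Argument

The ratio $\pi/\pi_{\mathrm{ref}}$ on a prefix is an average of its values on the completions of that prefix. So a policy with $|r_\pi|\le B$ on all responses always passes. In particular, $\pi^\star$ is never refuted or deleted.

For every $\pi$, we have $|r_{\pi^\circ}|\le B$. Also $\pi^\circ(\tau)=\pi(\tau)$ whenever $\pi$ passes all along $\tau$. Define $\Delta_\pi=r_{\pi^\circ}-r_{\pi^\star}$, so that $|\Delta_\pi|\le2B$. By (1) and convexity of the KL divergence,
$$\mathrm{Gap}(\widehat\pi)\le\frac1T\sum_{t=1}^TG_t,\qquad G_t:=\mathbb E_{\pi\sim\nu_t}\mathbb E_{\pi^\circ}[\Delta_\pi]\le2B.\tag{3}$$
This proves both theorems when $n_\delta<1$. From now on assume $n_\delta\ge1$.

Let $g_\pi(\tau,\tilde\tau)=1$ if the pair refutes $\pi$, and let $g_\pi=D_{\mathsf H}^2(u_\pi,u_{\pi^\star})$ otherwise. Write $\mathbb E_t$ for expectation given the first $t-1$ rounds. It is taken over round $t$ and over an independent draw $\pi\sim\nu_t$.

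**Lemma C.1.** Suppose that $X_t(\pi)$ is determined before the label of round $t$, that $X_t(\pi)+b_t(\pi)$ does not depend on $\pi$, and that $|\eta X_t(\pi)|\le1/2$. Define
$$\Gamma_t=\mathbb E_t\big[\eta X_t(\pi)+\eta^2X_t(\pi)^2-\tfrac12g_\pi(\tau_t,\tilde\tau_t)\big].$$
With probability at least $1-\delta/2$,
$$\eta\sum_tX_t(\pi^\star)\le\log(2N/\delta)+\sum_t\Gamma_t.$$

**Proof.** Let $L_t(\pi)$ be the likelihood ratio of the $t$-th label under $\pi$ relative to $\pi^\star$, set to zero if the pair refutes $\pi$. Define
$$W_t(\pi)=\prod_{i\le t}e^{\eta X_i(\pi)}\sqrt{L_i(\pi)},\qquad Z_t=\sum_\pi W_t(\pi).$$
Then $\nu_t=W_{t-1}/Z_{t-1}$. Averaging $\sqrt{L_t(\pi)}$ over the label gives $1-g_\pi$.

For $|z|\le1/2$ and $g\in[0,1]$, we have $e^z(1-g)\le1+z+z^2-g/2$. Hence $\mathbb E_t[Z_t/Z_{t-1}]\le e^{\Gamma_t}$, and so $\mathbb E[Z_Te^{-\sum_t\Gamma_t}]\le N$. Conclude by Markov's inequality and $Z_T\ge W_T(\pi^\star)=e^{\eta\sum_tX_t(\pi^\star)}$. ∎

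### C.2 Proof of Lemma 3.1

Write $C=C(x)$ and $M(\tau)=\max_{\pi\in\Pi}\pi(\tau)$. The identity $\sum_\tau\pi_{\mathrm{ref}}(\tau)e^{r_\pi(\tau)/\beta}=1$ and the range condition give $|r_\pi|\le R$. By independence,
$$\mathcal K=\sum_\tau\operatorname{Cov}\big(\pi(\tau),r_\pi(\tau)\big)=\frac12\,\mathbb E\sum_\tau(\pi(\tau)-\pi'(\tau))(r_\pi(\tau)-r_{\pi'}(\tau)).\tag{4}$$

Let $\mathcal H=\mathbb E\|\sqrt\pi-\sqrt{\pi'}\|_2^2$. Since KL dominates this squared distance, $\mathcal H\le\min\{2,\mathcal K/\beta\}$. We also have
$$(\pi(\tau)-\pi'(\tau))^2\le4M(\tau)\big(\sqrt{\pi(\tau)}-\sqrt{\pi'(\tau)}\big)^2,\qquad \|\pi-\pi'\|_1\le2\|\sqrt\pi-\sqrt{\pi'}\|_2.$$
With Cauchy–Schwarz, these give
$$\sum_\tau\sqrt{\operatorname{Var}\pi(\tau)}\le\sqrt{2C\mathcal H},\qquad \operatorname{Var}\pi(A)\le\mathcal H\quad\text{for all }A\subseteq\mathcal T(x).\tag{5}$$

It suffices to prove
$$\mathcal K\lesssim\sqrt{e^R\mathcal H\iota}+\min\big\{R\sqrt{C\mathcal H\iota},\ \sqrt{C\mathcal H\iota}+RC\iota\big\}.\tag{6}$$
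Indeed, by $\mathcal H\le\min\{2,\mathcal K/\beta\}$ and the AM–GM inequality, any bound $\mathcal K\lesssim\sqrt{z\mathcal H}+a$ implies $\mathcal K\lesssim\psi(z)+a$. Both claims then follow from (6).

If $\iota>1/(400R)$, then (4) gives $\mathcal K\le2R\sqrt{\mathcal H}\lesssim\sqrt{R^3\mathcal H\iota}$, which implies (6). So assume $\iota\le1/(400R)$.

**The tree.** Let $\bar r=\mathbb Er_\pi$. Partition $\mathcal T(x)$ by the value of $\lfloor\bar r-\min\bar r\rfloor$ into nonempty levels $A_0,\dots,A_m$, listed in increasing order. Then $m\le R$. Choose an anchor $\tau_j\in A_j$ for each $j$, and define
$$U_\tau=u_\pi(\tau,\tau_j)\quad(\tau\in A_j),\qquad V_j=u_\pi(\tau_j,\tau_{j-1})\quad(j\ge1).$$
These variables lie in $[-R,R]$ and satisfy the hypothesis of Lemma B.2. We have $|\mathbb EU_\tau|\le1$. The means $k_j=\mathbb EV_j$ are nonnegative and sum to at most $R$.

For $\tau\in A_j$, we have $r_\pi(\tau)=r_\pi(\tau_0)+\sum_{i=1}^jV_i+U_\tau$. Substitute this into (4). The term $r_\pi(\tau_0)$ drops out because $\sum_\tau\pi(\tau)=1$, leaving
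$$\mathcal K=\sum_\tau\operatorname{Cov}(\pi(\tau),U_\tau)+\sum_{j=1}^m\operatorname{Cov}\big(\pi(A_j\cup\dots\cup A_m),V_j\big).\tag{7}$$

**Edges within a level.** Lemma B.2 gives $\operatorname{Var}U_\tau\lesssim R^2\iota$. By (5), the first sum in (7) is $\lesssim R\sqrt{C\mathcal H\iota}$.

For the other bound, let $\mu_\tau$ be a median of $U_\tau$. Write $U_\tau-\mu_\tau=Y_\tau+Y'_\tau$, where $Y_\tau=(U_\tau-\mu_\tau)\,\mathbb I\{|U_\tau-\mu_\tau|\le1\}$. Lemma B.2 gives
$$\mathbb EY_\tau^2\lesssim\iota,\qquad \mathbb E|Y'_\tau|\le2R\,\mathbb P(|U_\tau-\mu_\tau|>1)\lesssim R\iota.$$
Therefore $\operatorname{Cov}(\pi(\tau),U_\tau)\lesssim\sqrt{\iota\operatorname{Var}\pi(\tau)}+M(\tau)R\iota$. Summing over $\tau$ gives $\sqrt{C\mathcal H\iota}+RC\iota$.

**Edges between anchors.** At most four indices have $k_j>R/4$. For these, use $\operatorname{Var}V_j\lesssim e^R\iota$. For the others, use $\operatorname{Var}V_j\lesssim R^2e^{R/2}\iota$. By (5), the second sum in (7) is
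$$\lesssim\big(e^{R/2}+R^2e^{R/4}\big)\sqrt{\mathcal H\iota}\lesssim\sqrt{e^R\mathcal H\iota}.$$
This proves (6). ∎

### C.3 Proof of Theorem 3.1

Every policy that survives the initial deletion has $|r_\pi|\le R$, so $\pi^\circ=\pi$ and $\pi$ is never refuted. Let $\mathcal K_t$ and $\iota_t$ be the quantities in Lemma 3.1 for $x_t$ and $\nu_t$. Define
$$X_t(\pi)=\beta\,\mathbb E_{\pi'\sim\nu_t}\mathrm{KL}(\pi'\,\|\,\pi)\in[0,2R],$$
with the divergence taken on $\mathcal T(x_t)$. Then $X_t+b_t$ does not depend on $\pi$. The $\nu_t$-average of $X_t$ is $\mathcal K_t$, and $\mathbb E_tX_t(\pi^\star)=G_t$.

The queried pair attains $\iota_t$, so the triangle inequality for $D_{\mathsf H}$ gives $\iota_t\le4\,\mathbb E_{\pi\sim\nu_t}g_\pi(\tau_t,\tilde\tau_t)$. For $\eta\le1/(4R)$, it follows that
$$\Gamma_t\le\mathbb E_t[2\eta\mathcal K_t-\iota_t/8].$$

Now apply Lemma 3.1, together with $\psi(sz)\le(1+s)\psi(z)$ and
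$$R\sqrt{C(x)\iota}\le R\sqrt{C_{\mathsf{cov}}/n_\delta}\,\big(n_\delta\iota+C(x)/C_{\mathsf{cov}}\big).$$
For either choice of $\varepsilon$, this gives an absolute constant $c_1\ge1$ such that
$$\mathcal K_t\le c_1\varepsilon\,\big(n_\delta\iota_t+1+C(x_t)/C_{\mathsf{cov}}\big).$$

Take $\eta=1/(16c_1n_\delta\varepsilon)$. Since $n_\delta\varepsilon\ge R$, we have $\eta\le1/(4R)$, and hence $\Gamma_t\le1/(4n_\delta)$. By Lemma C.1, with probability at least $1-\delta/2$,
$$\eta\sum_tX_t(\pi^\star)\le2T/n_\delta.$$

Finally, $e^{-z}\le1-z/2$ on $[0,1]$, so $\mathbb E_te^{-\eta X_t(\pi^\star)}\le e^{-\eta G_t/2}$. By Markov's inequality, with probability at least $1-\delta/2$,
$$\frac\eta2\sum_tG_t\le\eta\sum_tX_t(\pi^\star)+\log(2/\delta).$$
On both events, (3) gives $\mathrm{Gap}(\widehat\pi)\le6/(\eta n_\delta)=96c_1\varepsilon$. ∎

### C.4 Proof of Theorem 3.2

Let $\kappa=\max\{8e^{R/2},4B\}$. For every policy and every pair with a common prompt,
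$$|\Delta_\pi(\tau)-\Delta_\pi(\tilde\tau)|\le\kappa\sqrt{g_\pi(\tau,\tilde\tau)}.\tag{8}$$
For a refuting pair, this follows from $|\Delta_\pi|\le2B$. For any other pair, it is Lemma B.1(a).

In part (a), put $C=C_{\mathsf{cov}}$ and $X_t(\pi)=-\Delta_\pi(\tilde\tau_t)$. In part (b), put $C=H^2C_{\mathsf{st}}$ and $X_t(\pi)=-H\,\mathbb I\{k=1\}\Delta_\pi(\tilde\tau_t)$; here every policy always passes, so $\pi^\circ=\pi$. In both parts, choose
$$\eta=\frac1{\kappa\sqrt{Cn_\delta}}.\tag{9}$$
The hypotheses of Lemma C.1 hold, with $X_t(\pi^\star)=0$ and $\mathbb E_tX_t(\pi)^2\le\kappa^2C/4$. Writing $I_t=\mathbb E_tg_\pi(\tau_t,\tilde\tau_t)$, we show below that
$$G_t+\mathbb E_tX_t(\pi)\le\kappa\sqrt{CI_t}.\tag{10}$$
By AM–GM, (10) gives $\Gamma_t\le-\eta G_t+\eta^2\kappa^2C$. Lemma C.1 and (3) then yield
$$\mathrm{Gap}(\widehat\pi)\le\frac1{\eta n_\delta}+\eta\kappa^2C=2\kappa\sqrt{C/n_\delta}.$$
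This proves both parts, since $\kappa=8e^{R/2}$ in (a) and $\kappa\le8(e^{R/2}+V_{\max})$ in (b).

**Proof of (10) for the independent rule.** By (8), the left side is at most
$$\kappa\,\mathbb E_{x,\ \tilde\tau\sim\bar\pi_t}\ \mathbb E_{\pi\sim\nu_t}\sum_\tau\pi^\circ(\tau)\sqrt{g_\pi(\tau,\tilde\tau)}.$$
We may replace $\pi^\circ$ by $\pi$ in this sum. The two distributions agree on responses along which $\pi$ always passes, and $g_\pi=1$ on all other responses. For fixed $x$ and $\tilde\tau$, Cauchy–Schwarz on the support of $\bar\pi_t$ gives
$$\mathbb E_{\pi\sim\nu_t}\sum_\tau\pi(\tau)\sqrt{g_\pi}\le\Big(\sum_\tau\frac{\mathbb E_{\pi\sim\nu_t}\pi(\tau)^2}{\bar\pi_t(\tau)}\Big)^{1/2}\Big(\mathbb E_{\pi\sim\nu_t}\sum_\tau\bar\pi_t(\tau)g_\pi\Big)^{1/2}.$$
The first factor is at most $\sqrt{C(x)}$. A second application of Cauchy–Schwarz, over $(x,\tilde\tau)$, proves (10).

**Proof of (10) for the split rule.** Here $\Delta_\pi$ is the sum of the per-step rewards $\beta\log(\pi(a|s)/\pi^\star(a|s))$. Let $A_\pi(s,a)$ be the advantage function of $\pi_{\mathrm{ref}}$ for these rewards. When $k=1$, the response $\tilde\tau_t$ has law $\pi_{\mathrm{ref}}$. Telescoping therefore gives
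$$G_t+\mathbb E_tX_t(\pi)=\sum_{h=1}^H\mathbb E_{\pi\sim\nu_t}\sum_{s\in\mathcal S_h,\,a}d^\pi(s,a)A_\pi(s,a).$$

Condition on $k=h$ and on the first $h$ steps of $\tau_t$. The shared prefix cancels, so $\Delta_\pi(\tau_t)-\Delta_\pi(\tilde\tau_t)$ has conditional mean $A_\pi(s_h,a_h)$. Let $\bar d=\mathbb E_{\pi\sim\nu_t}d^\pi$ and $I_{t,h}=\mathbb E_t[g_\pi\mid k=h]$. By Jensen's inequality and (8),
$$\mathbb E_{\pi\sim\nu_t}\sum_{s\in\mathcal S_h,\,a}\bar d(s,a)A_\pi(s,a)^2\le\kappa^2I_{t,h}.$$
The same Cauchy–Schwarz step as before bounds the $h$-th term by $\kappa\sqrt{C_{\mathsf{st}}I_{t,h}}$. Since $\sum_h\sqrt{I_{t,h}}\le H\sqrt{I_t}$, this proves (10). ∎

**Remark C.1.** Fix $\eta$ at its value for $\delta=1/2$. Both proofs then apply at any failure probability $\delta'$, with an extra term $O(\log(1/\delta')/(\eta T))$. Integrating this tail gives the bounds in expectation.

## D Proofs of the Lower Bounds

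Each construction has rewards $r_1,\dots,r_N$ with $r_f(\tau)\in[0,R]$. The class $\Pi=\{\pi_1,\dots,\pi_N\}$ consists of their optimal policies, so realizability and $V_{\max}\le R$ hold automatically. We write $\mathrm{Gap}_f$ for the gap under $r_f$. For $w\in[0,\infty)^N$, let
$$\|w\|=\|w\|_1+\sqrt N\,\|w\|_\infty.$$

### D.1 An Identification Lemma

The *transcript* consists of the learner's random seed and its observations. Let $P_0,\dots,P_N$ be laws of the transcript under which labels are generated from $r_0,\dots,r_N$, where $r_0$ is an auxiliary reward. Suppose that, given the past, the next prompt and responses have the same law under all of them. Let $\chi_t^2(f)$ be the $\chi^2$ divergence of the label law under $r_f$ from that under $r_0$, at the $t$-th queried pair.

**Lemma D.1.** Let $N\ge2^{24}$. Suppose that for every $t$ and every $w\ge0$ determined by the past,
$$\mathbb E_0\Big[\sum_fw_f\,\chi_t^2(f)\ \Big|\ \text{past}\Big]\le\frac{\|w\|}{8n}.\tag{11}$$
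Let $\ell_1,\dots,\ell_N\ge0$ be functions of the transcript with $\ell_f+\ell_{f'}\ge s$ for all $f\ne f'$. Then $\frac1N\sum_f\mathbb E_f\ell_f\ge s/4$.

**Proof.** Let $\Lambda_t(f)$ be the likelihood ratio process of $P_f$ relative to $P_0$, stopped when it first exceeds $N^{1/4}$. Let $\Phi_t=\mathbb E_0\sum_f\Lambda_t(f)^2$. Apply (11) with
$$w_f=\Lambda_{t-1}(f)^2\,\mathbb I\{\Lambda_{t-1}(f)\le N^{1/4}\}.$$
This gives $\Phi_t\le\Phi_{t-1}+(\Phi_{t-1}+N)/(8n)$. Since $\Phi_0=N$, we obtain $\Phi_T\le2Ne^{T/(8n)}=2N^{9/8}$.

Let $S_f$ be the event that $\Lambda(f)$ has stopped by time $T$. Then
$$P_f(S_f)=\mathbb E_0[\Lambda_T(f)\mathbb I_{S_f}]\le N^{-1/4}\,\mathbb E_0\Lambda_T(f)^2.$$
Let $\hat f$ minimize $\ell_f$. Outside $S_f$, the likelihood ratio is at most $N^{1/4}$, so
$$\frac1N\sum_fP_f(\hat f=f)\le N^{-5/4}\Phi_T+N^{-3/4}\le2N^{-1/8}+N^{-3/4}\le\frac12.$$
Whenever $\hat f\ne f$, we have $\ell_f\ge s/2$. ∎

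**Lemma D.2.** Let $z_1,\dots,z_N$ be independent and uniform on a set of size $Q\le N^{1/4}$. Let $W=\max_y\sum_{f:z_f=y}w_f$. Then $\mathbb EW\le2\|w\|/Q$.

**Proof.** Each of the $Q$ sums has mean $\|w\|_1/Q$, and their variances total at most $\|w\|_2^2$. Thus $\mathbb EW\le\|w\|_1/Q+\|w\|_2$. Now use $\|w\|_2\le\sqrt{\|w\|_1\|w\|_\infty}\le\|w\|_1/Q+Q\|w\|_\infty$ and $Q^2\le\sqrt N$. ∎

### D.2 Proof of Proposition 2.1

Let the prompt $z$ be uniform on $\{\pm1\}^N$, and let the actions be $0$ and $1$. Put $\gamma=\sqrt{e^{R-3}/(8n)}\le1$, and define
$$r_f(z,0)=0,\qquad r_f(z,1)=R-1+\gamma z_f,\qquad \frac{\pi_{\mathrm{ref}}(1)}{\pi_{\mathrm{ref}}(0)}=e^{-(R-1)/\beta}.$$
Then $\pi_f(1|z)=\sigma(\gamma z_f/\beta)$. Let $r_0$ be the same reward with $\gamma=0$. Lemma B.3(a) gives $\chi_t^2(f)\le e^{3-R}\gamma^2=1/(8n)$, so (11) holds.

For $f\ne f'$, we have $z_f\ne z_{f'}$ with probability $1/2$. By (1) and Lemma B.3(b), every policy satisfies
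$$\mathrm{Gap}_f+\mathrm{Gap}_{f'}\ge\beta\log\cosh\frac{\gamma}{2\beta}\gtrsim\min\{\gamma,\gamma^2/\beta\}.$$
Apply Lemma D.1 with $\ell_f=\mathrm{Gap}_f(\widehat\pi)$. ∎

### D.3 Proof of Theorem 3.3

**Construction.** Take an integer $K\in[2,T]$ and parameters $p\in(0,1]$ and $\gamma\in[4\beta\log K,\,R]$ such that
$$32\,pn\min\{\gamma^2,1\}\le K.\tag{12}$$
The actions are $[K]$, and $\pi_{\mathrm{ref}}$ is uniform. With probability $1-p$, the prompt is a blank on which all rewards vanish. Otherwise it is a uniform $z\in[K]^N$, with $r_f(z,a)=\gamma\,\mathbb I\{a=z_f\}$. Thus $C_\infty\le K$ and $C_{\mathsf{cov}}\le1+pK$.

Take $r_0=0$. Then $\chi_t^2(f)\le\min\{\gamma^2,1\}$, and it vanishes unless the prompt is not blank and $z_f$ is one of the two queried actions. By Lemma D.2, the left side of (11) is at most $4p\min\{\gamma^2,1\}\|w\|/K$. So (12) implies (11).

When $z_f\ne z_{f'}$,
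$$\sum_a\sqrt{\pi_f(a|z)\pi_{f'}(a|z)}=\frac{K-2+2e^{\gamma/(2\beta)}}{K-1+e^{\gamma/\beta}}\le Ke^{-\gamma/(2\beta)}\le e^{-\gamma/(4\beta)}.$$
Such prompts have probability at least $p/2$. Lemma B.3(b) gives $\mathrm{Gap}_f+\mathrm{Gap}_{f'}\ge p\gamma/4$. By Lemma D.1, some instance has expected gap at least $p\gamma/16$.

**Part (a).** Choose $\gamma=R$, $K=\lceil4\sqrt{Cn}\rceil$ and $p=C/(2K)$. Since $C\le n$, we have $K\le5\sqrt{Cn}\le T$ and $p\le1$. Condition (12) holds, and $C_{\mathsf{cov}}\le1+C/2\le C$. Moreover $p\gamma\ge\frac R{10}\sqrt{C/n}$. Take the harder of this instance and that of Proposition 2.1.

**Part (b).** Choose $K=\lfloor C\rfloor$, and choose $p$ to give equality in (12).

- With $\gamma=R$, we get $p\gamma\gtrsim RC/n$.
- With $\gamma=\max\{\sqrt{K/n},\,4\beta\log K\}\le R$, we get $p\gamma\ge K/(32n\gamma)\gtrsim\psi(C/n)/\log C$.

In both cases $p\le1$. Combine these instances with Proposition 2.1, using $\psi(a+b)\le2\max\{\psi(a),\psi(b)\}$. ∎

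### D.4 Proof of Theorem 3.4

If $C<3R$, then $C\le R^2$ and the claim follows from Proposition 2.1. Otherwise, set
$$L=\lceil R/\log2\rceil,\qquad p=2^{-L},\qquad K=\Big\lfloor\frac C{L+2}\Big\rfloor,\qquad Q=\frac Kp.$$
Then $L+2\le3R$, $\ e^{-R}/2<p\le e^{-R}$, $\ K\ge C/(6R)$ and $Q\le T\le N^{1/4}$.

For a small absolute constant $c_2$, put
$$\gamma=c_2\sqrt{\frac K{Rp^3n}},\qquad \lambda=\beta\log N.$$
Since $n\ge Ce^{3R}$, we have $c_2/\sqrt n\le\gamma\le1/2$. Taking $c\le c_2/4$ in the theorem ensures $\lambda\le c/\sqrt n\le\gamma/4$.

**Dynamics.** A *code* is an element of $[K]\times\{0,1\}^L$, so there are $Q$ codes. A prompt is a uniform pair $(i,z)$, where $i\in[2T^2]$ is an index and $z=(z_1,\dots,z_N)$ is a list of codes. The dynamics depend on a table of keys $\omega(i,j)\in\{0,1\}^L$, drawn independently and uniformly once, before learning begins.

At step 1, the learner chooses a lock $j\in[K]$. In the next $L$ steps, it enters bits. The first bit that differs from $\omega(i,j)$ leads to a *dead* state, where only a null action is available until the episode ends. If all bits are correct, the lock is *open*, and the learner chooses a final action in $\{0\}\cup[N]$.

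Thus $H=L+2$. A state records the prompt, the actions so far, and whether it is dead. (Duplicating actions gives a common action set for all states without changing any bound.)

**Policies and rewards.** While a code is being entered, $\pi_{\mathrm{ref}}$ is uniform. The policy $\pi_f$ uses the conditional probabilities of the following distribution on codes:
$$q_f=(1-1/N)\,\delta_{z_f}+(1/N)\,\mathrm{Unif}.$$
At an open lock with code $y$, let $a_f=0$ if $z_f=y$, and let $a_f=f$ otherwise. There we set
$$\pi_f(a)\propto e^{\gamma\,\mathbb I\{a=a_f\}/\beta},\qquad \pi_{\mathrm{ref}}(a)\propto e^{-(R-2)\,\mathbb I\{a=0\}/\beta}.$$
Define $r_f(\tau)=1+r_{\pi_f}(\tau)$. This is a sum of per-step rewards, and its optimal policy is $\pi_f$. The policies and rewards do not depend on $\omega$.

Let
$$v=\beta\log\frac{N+e^{\gamma/\beta}}{N+e^{-(R-2)/\beta}}\in[0,\gamma].$$
Set $r_0=1$ on dead responses. On responses that open a lock and end with action $a$, set $r_0=1-v+(R-2)\,\mathbb I\{a=0\}$. Say that $\tau$ *hits* $f$ if it opens a lock and ends with $a_f$. On every prefix of a code, the ratio of $q_f$ to the uniform distribution lies in $[1/N,Q]$. Hence
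$$\big|r_f(\tau)-r_0(\tau)-\gamma\,\mathbb I\{\tau\text{ hits }f\}\big|\le\lambda.\tag{13}$$
Since $\gamma+\lambda\le1$, all rewards lie in $[0,R]$.

**Coverability.** Each prompt has $KL$ dead responses and $K$ responses ending with action $0$. Each of the remaining $KN$ responses has probability at most $1/N$ under every $\pi_f$. Indeed, if its code $y$ differs from $z_f$, then $q_f(y)\le1/N$. If $y=z_f$, then its final action has probability at most $1/N$. Thus $C_\infty\le K(L+2)\le C$.

**Information.** With probability at least $3/4$, the $T$ observed indices are distinct. Condition on any such index sequence, and let $P_f$ be the law of the transcript averaged over $\omega$. In each round, the relevant keys are then uniform and independent of the past and of $z$. So we are in the setting of Lemma D.1.

The first response opens a lock with probability $p$. It dies at bit $k$ with probability $2^{-k}$, in which case the second opens a lock with probability at most $2^{-(L-k)}$. Given the past and $z$, it follows that
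$$\mathbb P(\text{some lock is opened})\le(L+1)p.$$
Since different locks have independent keys, we also have
$$\mathbb P(\text{two different locks are opened})\le p^2.$$

Let $E_f$ indicate that exactly one of the two responses hits $f$, and let $u_0=r_0(\tau_t)-r_0(\tilde\tau_t)$. By (13) and Lemma B.3(a),
$$\chi_t^2(f)\lesssim\lambda^2+\gamma^2E_fe^{-|u_0|}.$$
Let $W$ be as in Lemma D.2; given $w$, it depends only on $z$. There are three contributions to $\sum_fw_fE_fe^{-|u_0|}$.

1. Responses ending with an action in $[N]$ hit at most two indices $f$ in total. They contribute at most $2\|w\|_\infty$, and only if some lock is opened.
2. If exactly one response ends with action $0$, then $|u_0|\ge R-3$. That response contributes at most $e^{3-R}W\lesssim pW$, again only if some lock is opened.
3. If both end with action $0$, they contribute at most $2W$ when their locks differ. When their locks coincide, the responses are identical and contribute nothing.

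We have $\mathbb EW\le2\|w\|/Q$ and $\|w\|_\infty\le\|w\|/Q^2\le p\|w\|/Q$. So the left side of (11) is
$$\lesssim\Big(\lambda^2+\frac{\gamma^2Rp^2}{Q}\Big)\|w\|\le\frac{c^2+c_2^2}{n}\,\|w\|.$$
Hence (11) holds when $c_2$ is small enough.

**Separation.** Let $\ell_f$ be the contribution to (1) of prompts whose index was never observed, under reward $r_f$, averaged over the keys of those indices. These keys are independent of the transcript and of $f$. So $\ell_f$ is a function of the transcript, and it is a lower bound on the conditional expectation of $\mathrm{Gap}_f(\widehat\pi)$.

At least half of the indices are unobserved. On each such prompt, $\widehat\pi$ opens a lock with probability exactly $p$, averaged over the keys. For $f\ne f'$, we have $z_f\ne z_{f'}$ with probability at least $1/2$, and then $a_f\ne a_{f'}$ at every open lock. Since $3\le N\le e^{\gamma/(4\beta)}$, at such a lock
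$$\sum_a\sqrt{\pi_f(a)\pi_{f'}(a)}=\frac{N-1+2e^{\gamma/(2\beta)}}{N+e^{\gamma/\beta}}\le3e^{-\gamma/(2\beta)}\le e^{-\gamma/(4\beta)}.$$
Keep only the last step in the chain rule for the KL divergence, and apply Lemma B.3(b). This gives
$$\ell_f+\ell_{f'}\ge\tfrac12\cdot\tfrac12\cdot p\cdot\tfrac\gamma2=p\gamma/8.$$

By Lemma D.1, the expected gap averaged over $(f,\omega)$ is at least $\frac34\cdot\frac{p\gamma}{32}$. Some fixed $(f,\omega)$ has at least this expected gap, and
$$p\gamma=c_2\sqrt{\frac K{Rpn}}\gtrsim\frac1R\sqrt{\frac{e^RC}{n}}.\qquad\blacksquare$$
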